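# DISTRIBUTION-FREE CONFIDENCE BOUNDS FOR NEIGHBOURHOOD CORRELATION RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much explanatory power of a covariate $X\in[0,1]^d$ can be certified when the only assumption is that the response lies in $[0,1]$. We construct a finite-sample lower confidence bound for Pearson's correlation ratio $\eta^2$ which is valid for every distribution, on one neighbourhood or on all neighbourhoods at once. Suppose that the regression happens to be $s$-Hölder, the design density is bounded above and below, and the residual variance is bounded below. On a fixed neighbourhood the bound, tuned to $s$, is then within $O(n^{-1/2})$ of $\eta^2$ if $s>d/4$. If $s\le d/4$ and the design density is $\beta$-Hölder, $s/2<\beta\le s$, it is within $O(n^{-3s/(2s+d)})$. We prove that no valid bound improves either order. The second order is the cube of the rate for estimating the regression, whereas bounds based on prediction reach only its square. We also find the optimal order for neighbourhoods of half-length $h\ge n^{-\gamma}$, $\gamma<1/(2s+d)$. When, in addition, $h$ tends to zero polynomially, a band which uses no knowledge of the smoothness is optimal among simultaneous bands.

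*Key words:* local R-squared, nonparametric correlation, one-sided inference, local ANOVA, minimax rate.

## 1. Introduction.

Let $\mu(x)=\mathbb E(Y|X=x)$. The share of the variability of $Y$ which $X$ accounts for, among cases with $X$ in a set $A$, is the *correlation ratio*

$$\eta^2(A)=\frac{\operatorname{Var}(\mu(X)\mid X\in A)}{\operatorname{Var}(Y\mid X\in A)},\tag{1.1}$$

which we take to be zero when it is undefined. Doksum and Froda, 1994, studied (1.1) for $A=[x-h,x+h]$, together with its calibrated form

$$\eta^2_{CA}(A)=\frac{\eta^2(A)}{\eta^2(A)+\tau^2(A)(1-\eta^2(A))},\qquad \tau^2(A)=\frac{\operatorname{Var}(X\mid X\in A)}{\operatorname{Var}X}.\tag{1.2}$$

Building on Doksum and Samarov, 1995, they gave normal limits and standard errors for Lipschitz $\mu$. We allow $d$ covariates, take $N_h(x)=x+[-h,h]^d$, and read the variances in (1.2) as traces.

A nonparametric R-squared is used when the form of the regression is unknown, yet its standard errors rest on smoothness assumptions which the data cannot confirm. In this paper we determine what can be said without them. Two restrictions are unavoidable. The tails of $Y$ must be limited (Bahadur and Savage, 1956), so we take $Y\in[0,1]$. Also, noise cannot be distinguished from a rapidly oscillating regression (compare Barber, 2020), so that, as in Donoho, 1988, the inference has to be one-sided.

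Fix $\alpha\in(0,1/4]$. We call a possibly randomized statistic $\underline\eta^2$ *valid* if $P(\underline\eta^2\le\eta^2)\ge1-\alpha$ for **every** law of $(X,Y)$ on $[0,1]^d\times[0,1]$. Its *shortfall* on a class $\mathcal P$ is the smallest $g$ such that $P(\eta^2-\underline\eta^2\le g)\ge1-\alpha$ for all $P\in\mathcal P$. Smoothness may thus make the bound accurate, but may not be needed to make it correct.

Three benchmarks are available for the global ratio when $\mu$ has smoothness $s<d/4$.

1) One can certify the R-squared of a fitted predictor on fresh data. The floodgate method of Zhang and Janson, 2020, develops this principle for variable importance. The loss is the squared error of the predictor, of order $n^{-2s/(2s+d)}$ (Stone, 1982).

2) Liu, Mukherjee and Robins, 2020, recover part of this loss with second-order U-statistics. Their one-sided statements are asymptotic and need no smoothness. When the design is unknown they use fewer than $n$ basis functions, which leaves a bias of order at least $n^{-2s/d}$.

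3) If smoothness may be assumed, and the design density also has smoothness $s$, the minimax rate of point estimation is $n^{-4s/(4s+d)}$ (Robins et al., 2008, 2009).

Our main result is that, in the setting of 3), the optimal shortfall of a valid bound is

$$n^{-3s/(2s+d)}.$$

This is polynomially smaller than the first two rates and polynomially larger than the third. For $s>d/4$ the optimal shortfall is $n^{-1/2}$.

The exponent arises as follows. On cells much smaller than the spacing of the data, information about $\mu^2$ comes from pairs of observations in one cell. Pairs over-represent the cells where the design is dense. To rule out that $\mu^2$ is large precisely on those cells, one needs triples. The same exponent is known as a suboptimal upper bound for estimating integral functionals (Krishnamurthy et al., 2014). We have not found it as an optimal rate. The recent work of Aronow and Lopatto, 2026, and Dobriban et al., 2026, on random designs concerns point estimation of the error variance.

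Section 2 gives the bound and its validity, Section 3 the choice of fits, and Section 4 the optimal rates, including those for shrinking neighbourhoods. Section 5 has examples and remarks. The proofs are in the Appendix.

## 2. A Local ANOVA with Twin Fits.

Let $\hat\mu$ be a pilot estimate, and put $R=Y-\hat\mu(X)$ and $r=\mu-\hat\mu$. If $w_1,w_2$ are independent copies of any square-integrable estimate of $r$, with mean $\bar w$, then for a new observation

$$\mathbb E\,[R-w_1(X)][R-w_2(X)]=\mathbb E\operatorname{Var}(Y|X)+\mathbb E\,[r(X)-\bar w(X)]^2 .$$

The variance of the fit has disappeared, and the remaining error has a known sign. Such products are the double cross-fit estimators of Newey and Robins, 2018, and McClean et al., 2024. We need a deviation inequality for them which holds for all distributions and retains this cancellation.

Split $n\ge4$ independent observations into four parts of size $\lfloor n/4\rfloor$: a *pilot* part, two *twins*, and a *test* part. Let $\nu=\lfloor n/4\rfloor/2$. From each of the last three parts keep only an independent Poisson($\nu$) number of observations. Define

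$$S(A)=\nu\min_m\mathbb E[(\mu(X)-m)^2;X\in A],\qquad T(A)=\nu\min_m\mathbb E[(Y-m)^2;X\in A].$$

Both increase with $A$, and $\eta^2(A)=S(A)/T(A)$.

A *specification*, fixed in advance, consists of a set $W$, a finite partition of $W$ into cells $Q$, a number $\theta>0$, a pilot estimator $\hat\mu$, and a fitting rule. The rule may depend on the pilot part. It turns the observations of one twin in $Q$ into a function on $Q$. Applied to the two twins, it gives $w_1$ and $w_2$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm over the test observations in $W$. A subscript $Q$ restricts them to a cell. Whenever $\|w_i\|_Q^2>1/(2\theta)$, scale $w_i$ down on $Q$ until equality holds. Put $v=w_1+w_2$ and $Z_Q=\langle w_1,w_2\rangle_Q$, and let $SST$ be the centred sum of squares of the test responses in $W$. For $u>0$ define

$$B=\langle R,v\rangle-\sqrt u\,\|v\|+\frac1\theta\Big\{\sum_Q\log(1-\theta Z_Q)-u\Big\},\tag{2.1}$$

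$$D=\big(SST-\|R\|^2\big)+\big(\sqrt{B_+}-\sqrt u\big)_+^2,\tag{2.2}$$

$$\hat S=\big(\sqrt{D_+}-2\sqrt u\big)_+^2,\qquad \hat T=\big(\sqrt{SST}+2\sqrt u\big)^2 .\tag{2.3}$$

If a Poisson number exceeds $\lfloor n/4\rfloor$, put $\hat S=0$ and $\hat T=\infty$ instead. The first term of (2.2) is the sum of squares explained by the pilot. The second is a further amount which the twins show to be explainable.

The logarithm in (2.1) is in the spirit of the product bounds of Catoni, 2012, and Waudby-Smith and Ramdas, 2024. Here it rests on the following inequality.

**Lemma 2.1.** *Let $\xi_1,\xi_2$ be independent, identically distributed random vectors with $|\xi_i|^2\le1/2$. For every fixed vector $\rho$,*

$$\mathbb E\Big[(1-\xi_1\cdot\xi_2)\exp\{\rho\cdot(\xi_1+\xi_2)-|\rho|^2\}\Big]\le1 .$$

**Theorem 2.2.** *For every law on $[0,1]^d\times[0,1]$ and every specification, $\hat S\le S(W)$ and $\hat T\ge T(W)$ with probability at least $1-11e^{-u}$.*

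*Consequently, given a list of $J$ specifications and $u=\log(13J/\alpha)$, the bound*

$$\underline\eta^2(A)=\frac{\max\{\hat S:\ W\subset A\}}{\min\{\hat T:\ W\supset A\}}\tag{2.4}$$

*satisfies $\underline\eta^2(A)\le\eta^2(A)$ simultaneously for all Borel sets $A$, with probability at least $1-\alpha$. Here the extrema run over the list, an empty maximum is $0$, and an empty minimum is $\infty$.*

## 3. Choice of the Fits.

Let $W=N_h(x)\subset[0,1]^d$, and choose integers $p\ge0$ and $0\le i\le j$. "Polynomial" will mean polynomial of degree at most $p$.

Divide $W$ into cubes of side $a=2h2^{-i}$. On each of them let $\hat\mu$ be the least squares polynomial of the pilot part. Let $\hat f$ be the orthogonal series estimate of the design density in the polynomials on that cube, again from the pilot part, raised to $1/n$ wherever it is smaller. Ties in least squares are broken by a fixed rule.

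The cells are the cubes of side $b=2h2^{-j}$. We use two fitting rules:

**(L)** the least squares polynomial fit to the residuals $R$ of the twin in $Q$;

**(P)** the projection fit $w(x)=\nu^{-1}\sum_{X_l\in Q}K_Q(x,X_l)R_l$, where $K_Q$ is the kernel of the orthogonal projection on the polynomials in $L_2(Q,\hat f(x)dx)$.

Rule (P) remains useful when almost all cells are empty. The *full list* for $W$ contains both rules, all $p\le\log n$, all $i\le j\le2\log_2n$, and all powers of two $\theta\in[1/(2n),1]$. We consider three versions of (2.4).

**(a)** One cube, with one specification depending on the smoothness $s$, given in (6.5). Here $u\asymp1$.

**(b)** One cube, with its full list. Here $u\asymp\log\log n$.

**(c)** All cubes in $[0,1]^d$ with vertices in $n^{-1}\mathbb Z^d$, each with its full list. Here $u\asymp\log n$.

Versions (b) and (c) depend only on the data and on $\alpha$.

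## 4. Accuracy. Asymptotic Results.

Let $H(s,L)$ be the set of functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s>0$, $L\ge8$ and $0<\gamma<1/(2s+d)$. The class $\mathcal P$ consists of the laws on $[0,1]^d\times[0,1]$ which satisfy the following conditions. None of them is needed for validity.

**Assumptions.**

1) $\mu\in H(s,L)$;
2) $X$ has a density $f$ with $1/L\le f\le L$;
3) $\operatorname{Var}(Y|X)\ge1/L$;
4) if $s\le d/4$, then $f\in H(\beta,L)$ for a fixed $\beta\in(s/2,s]$.

Constants, including those in $\lesssim$ and $\asymp$ and the threshold for "large $n$", depend only on $d,s,\beta,L,\gamma,\alpha$. Put

$$\Delta_1=h^{s\wedge1}\Big(\frac u{nh^d}\Big)^{1/2},\qquad \Delta_2=\Big(\frac u{n^2h^d}\Big)^{2s/(4s+d)},\qquad \Delta_3=\Big(\frac u{n^3h^d}\Big)^{s/(2s+d)}.$$

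The three terms correspond to single observations, pairs and triples.

**Theorem 4.1.** *Let $n$ be large, $P\in\mathcal P$, and $W=N_h(x)\subset[0,1]^d$ with $h\ge n^{-\gamma}$. Each of the versions (a), (b), (c), with its own $u$, satisfies with probability at least $1-\alpha$*

$$\eta^2(W)-\underline\eta^2(W)\lesssim\eta(W)\Big(\frac u{nh^d}\Big)^{1/2}+\Delta_2+\Delta_3\lesssim\Delta_1+\Delta_2+\Delta_3 .\tag{4.1}$$

*For version (c) this holds simultaneously for all such $x$ and $h$.*

The next result shows that all three terms are necessary.

**Theorem 4.2.** *Let $n$ be large, and let $W_1,\dots,W_K\subset[0,1]^d$, $K\ge1$, be cubes of half-length $h\ge n^{-\gamma}$ with disjoint interiors. Put $u=\log(eK)$. There is a constant $c>0$ such that, for any valid bounds $\underline\eta_j^2$ for $\eta^2(W_j)$, some $P\in\mathcal P$ satisfies*

$$P\Big(\max_j\{\eta^2(W_j)-\underline\eta^2_j\}>c(\Delta_1+\Delta_2+\Delta_3)\Big)>\alpha .$$

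*This remains true if validity is required only for binary $Y$ and infinitely differentiable $\mu$ and $f$, with $3/4\le f\le5/4$.*

Taking $K=1$, we see that version (a) has the optimal order for every $h\in[n^{-\gamma},1/2]$. Taking $K=\lfloor1/(2h)\rfloor^d$, we see that version (c) has the optimal order of largest shortfall over $x$ whenever $n^{-\gamma}\le h\le n^{-\gamma'}$, for a fixed $\gamma'>0$. For fixed $h$, the case considered by Doksum and Froda, we obtain the following.

**Corollary 4.3.** *For a fixed cube $W$, which may be $[0,1]^d$, the smallest shortfall on $\mathcal P$ of a valid lower bound for $\eta^2(W)$ has exact order*

$$n^{-1/2}\ \text{ if }s\ge d/4,\qquad n^{-3s/(2s+d)}\ \text{ if }s<d/4 .$$

*The same holds for $\eta^2_{CA}(W)$, validity being required for all laws with $\tau^2(W)$ defined and positive.*

## 5. Examples and Remarks.

**Example 5.1** Let $\mu$ and $f$ be Lipschitz, let Assumptions 2) and 3) hold, and take $W=[0,1]^d$. The orders are:

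| $d$ | Certifying a predictor | Optimal valid bound | Point estimation |
|---|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 4 | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 8 | $n^{-1/5}$ | $n^{-3/10}$ | $n^{-1/3}$ |

With four covariates, dispensing with assumptions costs nothing in rate, although certifying a predictor is already too slow. With eight it has a polynomial cost.

**Example 5.2** Let $s<d/4$ and let $h$ decrease. We have $\Delta_3\ge\Delta_2$ exactly when $nh^d\ge u\,n^{4s/d}$. Thus the term due to triples matters only for large neighbourhoods. In smaller ones the optimal cells already contain many observations.

**Remark 5.1.** For $s<d/4$ we have not determined the optimal shortfall when $\beta\le s/2$ or $\beta>s$. Nor do we know whether the iterated logarithm in version (b) is necessary. The numerical constants in (2.1)–(2.3) have not been optimized.

## 6. Appendix.

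We imagine the twins and the test part extended indefinitely, so that the retained observations form three independent Poisson processes. This changes $\hat S$ and $\hat T$ only on an event of exponentially small probability, on which the actual values $0$ and $\infty$ are trivially correct bounds.

**Proof of Lemma 2.1.** Let $\phi=\mathbb Ee^{\rho\cdot\xi_1}$, and let $\tilde\xi=\mathbb E[\xi_1e^{\rho\cdot\xi_1}]/\phi$ be the mean of the tilted law. Under that law $e^{-\rho\cdot\xi_1}$ has mean $1/\phi$, so Jensen's inequality gives $\phi\le e^{\rho\cdot\tilde\xi}$. By independence the expectation in the lemma equals

$$\phi^2(1-|\tilde\xi|^2)e^{-|\rho|^2}\le\exp\{2\rho\cdot\tilde\xi-|\tilde\xi|^2-|\rho|^2\}\le1 .\qquad\square$$

**Proof of Theorem 2.2.** Let $\epsilon=Y-\mu(X)$ and $m=\mathbb E(Y|X\in W)$. Let $M$ be the number of test observations in $W$, and $\bar Y$ their mean response. Consider the inequalities

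$$\langle r,v\rangle-\|r\|^2+\theta^{-1}\sum_Q\log(1-\theta Z_Q)\le u/\theta,\tag{6.1}$$

$$|\langle\epsilon,v\rangle|\le\sqrt u\|v\|,\qquad|\langle\epsilon,\hat\mu-m\rangle|\le\sqrt u\|\hat\mu-m\|,\qquad M(\bar Y-m)^2\le u,\tag{6.2}$$

$$\big|\|\mu-m\|-\sqrt S\big|\le\sqrt u,\qquad\big|\|Y-m\|-\sqrt T\big|\le\sqrt u,\tag{6.3}$$

where $S=S(W)$ and $T=T(W)$.

Condition on the pilot part and the test covariates. The fits on different cells are then independent, and on each cell $w_1,w_2$ are independent and identically distributed. Apply Lemma 2.1 on each cell, with $\xi_i=\sqrt\theta w_i$ and $\rho=\sqrt\theta r$. Multiplying over cells and using Markov's inequality shows that (6.1) fails with probability at most $e^{-u}$.

Each inequality in (6.2) fails with probability at most $2e^{-2u}$, by Hoeffding's inequality. For the first two we condition on everything except the test responses, and for the third on $M$.

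Each of $\|\mu-m\|^2$ and $\|Y-m\|^2$ is a Poisson sum $\Sigma$ of terms in $[0,1]$, with mean $\zeta=S$ or $\zeta=T$. Thus $\log\mathbb Ee^{t\Sigma}\le\zeta(e^t-1)$ for all real $t$. The Chernoff exponent at $z$ is $z\log(z/\zeta)-z+\zeta\ge(\sqrt z-\sqrt\zeta)^2$, so each inequality in (6.3) fails with probability at most $2e^{-u}$.

Hence the event $\mathcal E$ on which (6.1)–(6.3) hold has probability at least $1-11e^{-u}$. Write $\sigma_1=\|\mu-m\|$ and $\sigma_2=\|r\|$. On $\mathcal E$, (6.1) and (6.2) give $B\le\sigma_2^2$. Also

$$SST-\|R\|^2=\sigma_1^2-\sigma_2^2+2\langle\epsilon,\hat\mu-m\rangle-M(\bar Y-m)^2.\tag{6.4}$$

Since $\|\hat\mu-m\|\le\sigma_1+\sigma_2$, the right side is at most $(\sigma_1+\sqrt u)^2-(\sigma_2-\sqrt u)^2$. Therefore $\sqrt{D_+}\le\sigma_1+\sqrt u\le\sqrt S+2\sqrt u$, which gives $\hat S\le S$. Finally $SST\le\|Y-m\|^2\le SST+u$, so that

$$\sqrt T\le\sqrt{\hat T}\le\sqrt T+3\sqrt u .$$

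The claim about (2.4) follows from a union bound and the monotonicity of $S$ and $T$. $\square$

**Notation for the remaining proofs.** Let $n_h=nh^d$, $b_0=n^{-1/(2s+d)}$, $b_2=\Delta_2^{1/(2s)}$ and $b_3=\Delta_3^{1/(2s)}$. Then

$$(b_2/b_0)^{4s+d}=u(b_0/h)^d,\qquad(b_3/b_0)^{4s+2d}=u/n_h .$$

Since $h\ge n^{-\gamma}$ and $1\le u\lesssim\log n$, the ratios $b_2/b_0$, $b_3/b_0$ and $b_0/h$ are all at most $n^{-\kappa}$ for some $\kappa>0$.

**Proof of Theorem 4.1.** *Step 1: the specification.* Take $p=\lceil s\rceil-1$, with rule (L) if $s>d/4$ and rule (P) otherwise. Choose dyadic values such that

$$a\asymp(\log n/n)^{1/(2s+d)},\qquad1\le\frac b{b_2\vee b_3}<2,\qquad\frac12<\frac{\theta G}u\le1,\quad\text{where }G=n_hb^{2s}.\tag{6.5}$$

Let $k=(2h/b)^d$ be the number of cells, and let $\lambda=nb^d$. The inequalities $b\ge b_2$ and $b\ge b_3$ give

$$uk(1+1/\lambda)\lesssim G^2 .\tag{6.6}$$

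They also give $\theta\lesssim\sqrt{u/k}$ and $\theta/\lambda^2\le b^{2s}$, both of which are polynomially small. Moreover $\lambda a^{2s}\asymp(b/a)^d\log n$. Hence

$$\theta(1+1/\lambda)^2\log^3n\to0,\qquad\lambda a^{2s}\to0 .\tag{6.7}$$

We have $b\ge n^{-3/(4s+2d)}$, so that $k\le n^{3/2}$, and also $u\le G\le n$. Thus the specification belongs to the full list for large $n$.

Below, "with high probability" means outside an event of probability $O(n^{-A})$. The constant $A$ is chosen so large that these finitely many exceptional events have total probability at most $e^{-u}$.

*Step 2: the pilots.* On a cube of side $a$, let $e_l$ be a basis of the polynomials which is orthonormal for the uniform probability. These functions are bounded by a constant. Consider the pilot sums over the cube of $e_le_{l'}(X)$, $e_l(X)\epsilon$ and $e_l(X)$, divided by $2\nu a^d$. By Bernstein's inequality, with high probability all of them, on all cubes, are within $O(\sqrt{\log n/(na^d)})=O(a^s)$ of their means.

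The expected Gram matrix has eigenvalues at least $1/L$. The least squares fit is therefore a linear smoother which reproduces polynomials, has bounded total absolute weight, and has a noise term $O(a^s)$. Taylor's theorem, applied to $\mu$ and to $f$, now gives

$$\sup_W|r|\lesssim a^s,\qquad\text{and, if }s\le d/4,\qquad\sup_W|\hat f-f|\lesssim a^\beta .$$

We condition on such a pilot. In particular $R$ is bounded. Since $\hat\mu$ is a polynomial on each cell, $r$ is within $O(b^s)$ of a polynomial there.

*Step 3: the twins.* We claim that the unscaled fit equals, with high probability, a cellwise fit $w$ satisfying

$$\sup_W|\mathbb Ew-r|\lesssim b^s,\qquad\sup_W\mathbb Ew^2\lesssim1/\lambda,\qquad\sup_W|w|\lesssim(\lambda^{-1/2}+\lambda^{-1})\log n,\tag{6.8}$$

where the last inequality holds with high probability.

For rule (P), let $w$ be the unscaled fit itself. Since $\hat f\asymp1$, we have $|K_Q|\lesssim b^{-d}$, so the corresponding projection $\Pi$ is bounded in the supremum norm. Now $\mathbb Ew=\Pi(rf/\hat f)$, whence

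$$\sup_W|\mathbb Ew-r|\lesssim b^s+a^{s+\beta}\lesssim b^s .$$

The last step uses $\beta>s/2$ and $b\ge b_0^{3/2}$. At each point $w$ is a Poisson sum with terms $O(1/\lambda)$ and variance $O(1/\lambda)$. Its mean is $O(a^s)$, which is $O(\lambda^{-1/2})$ by (6.7). This gives the second bound in (6.8). Bernstein's inequality, applied to each polynomial coefficient on each cell, gives the third.

For rule (L) we have $\lambda\ge nb_2^d\ge n^{(4s-d)/(4s+d)}$. Call a cell regular if the twin has $O(\lambda)$ points in it and its normalized Gram matrix has eigenvalues at least $1/(2L)$. A cell fails to be regular with probability $O(e^{-c\lambda})$. Let $w$ be the fit on regular cells and zero on the others. On a regular cell $w$ is a sum of $O(\lambda)$ residuals, with weights $O(1/\lambda)$ which reproduce polynomials. Given the covariates, its bias is therefore $O(b^s)$ and its variance is $O(1/\lambda)$. This gives the first two bounds, and Hoeffding's inequality for each coefficient gives the third.

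With high probability every cell has $O((1+\lambda)\log n)$ test points. By (6.7) and (6.8),

$$\theta\max_{Q,\,i}\big(\|w_i\|_Q^2+\|r-w_i\|_Q^2\big)\lesssim\theta(1+1/\lambda)^2\log^3n\to0 .\tag{6.9}$$

On this event no scaling takes place. We may therefore compute with the fits in (6.8).

*Step 4: the correction $B$.* Put

$$F_Q=\langle r-w_1,r-w_2\rangle_Q,\qquad H_Q=Z_Q^2+\|v\|_Q^2,\qquad\Gamma_Q=F_Q+\theta H_Q .$$

Use (6.2), the bound $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, and $2\sqrt u\|v\|\le u/\theta+\theta\|v\|^2$. On $\mathcal E$ and the event (6.9) we obtain

$$\|r\|^2-B\le\sum_Q\Gamma_Q+2u/\theta .\tag{6.10}$$

Let $g_1,g_2$ be independent copies of a random function, independent of the test part. The moment formulas for Poisson sums give

$$\mathbb E\langle g_1,g_2\rangle_Q=\nu\int_Q(\mathbb Eg_1)^2f,\qquad\mathbb E\langle g_1,g_2\rangle_Q^2\lesssim(\lambda+\lambda^2)\big(\sup_Q\mathbb Eg_1^2\big)^2 .$$

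Taking $g_i=r-w_i$ and $g_i=w_i$, and noting that $\mathbb E\|v\|_Q^2\lesssim1$, we find

$$\mathbb EF_Q\lesssim\lambda b^{2s},\qquad\mathbb EF_Q^2+\mathbb EH_Q\lesssim1+1/\lambda .$$

The variables $\Gamma_Q'=\min(\Gamma_Q,1/\theta)$ are independent, and they equal $\Gamma_Q$ on the event (6.9). Since $|\Gamma'_Q|\le|F_Q|+\min(\theta H_Q,1/\theta)$, we have $(\Gamma_Q')^2\le2F_Q^2+2H_Q$. From $e^t\le1+t+t^2$ for $t\le1$ and Markov's inequality, with probability at least $1-e^{-u}$,

$$\sum_Q\Gamma_Q'\le\sum_Q\big\{\mathbb E\Gamma_Q+\theta\,\mathbb E(\Gamma'_Q)^2\big\}+\frac u\theta\lesssim k\lambda b^{2s}+\theta k(1+1/\lambda)+\frac u\theta\lesssim G .$$

The last step uses (6.5) and (6.6). Hence $\|r\|^2-B\lesssim G$.

*Step 5: conclusion.* With high probability $M\lesssim n_h$, so that $\sigma_2^2\lesssim n_ha^{2s}\lesssim k$ and $\sqrt u\,\sigma_2\lesssim G$. On $\mathcal E$ we have $B\le\sigma_2^2$, so the second term of (2.2) is at least $B-2\sqrt u\sigma_2$. With (6.4) this gives

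$$D\ge\sigma_1^2-2\sqrt u\sigma_1-4\sqrt u\sigma_2-u-(\sigma_2^2-B).$$

Also $\hat S\ge D-4\sqrt{uD_+}$ and $\sqrt{D_+}\le\sqrt S+2\sqrt u$. Using (6.3) and $u\le G$, we conclude that with probability at least $1-13e^{-u}$

$$S-\hat S\lesssim\sqrt{uS}+G,\qquad\sqrt T\le\sqrt{\hat T}\le\sqrt T+3\sqrt u .\tag{6.11}$$

Assumptions 2) and 3) give $T\asymp n_h$. Therefore

$$\frac ST-\frac{\hat S}{\hat T}=\frac{S-\hat S}{\hat T}+\frac ST\Big(1-\frac T{\hat T}\Big)\lesssim\eta(W)\sqrt{u/n_h}+b^{2s}.$$

Since $b^{2s}\asymp\Delta_2+\Delta_3$ and $\eta(W)\lesssim h^{s\wedge1}$, this proves (4.1) for (a) and (b).

For (c), apply (6.11), with a slightly larger $\gamma$, to all grid cubes of half-length at least $n^{-\gamma}/2$. The total failure probability is at most $13Je^{-u}=\alpha$. Any cube $W$ in the theorem lies between two such cubes $W'\subset W\subset W''$ whose sides differ by at most $4/n$. Both $S$ and $T$ change between $W'$ and $W''$ by at most $\nu P(X\in W''\setminus W')\lesssim1$. The preceding calculation thus applies to $\hat S(W')/\hat T(W'')$, which is at most $\underline\eta^2(W)$. $\square$

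**Proof of Theorem 4.2.** We compare mixtures. The case of $\Delta_2$ is the classical random sign construction (see Birgé and Massart, 1995). For $\Delta_3$ we perturb design and regression together, as in Robins et al., 2009, and match moments of the priors, as in Lepski, Nemirovski and Spokoiny, 1999. The new feature is that only one of the two priors has to respect the smoothness bounds.

*Step 1: reduction.* Suppose that we have a prior $\pi_0$ on $\mathcal P$, priors $\pi_1,\dots,\pi_K$ on laws for which the bounds are valid, and numbers $t_j$ and $\Delta$, such that:

(i) $\eta^2(W_j)>t_j+\Delta$ for all $j$, $\pi_0$-almost surely;

(ii) $\pi_j\{\eta^2(W_j)\le t_j\}\ge7/8$;

(iii) the likelihood ratios $\Lambda_j$ of the $n$-sample mixtures, relative to that under $\pi_0$, satisfy $\mathbb E_0\Lambda_j^2\le e^{u/12}$ and $\mathbb E_0\Lambda_i\Lambda_j=1$ for $i\ne j$.

The average of the $\Lambda_j$ then has variance at most $(e^{u/12}-1)/K\le e^u/(12K)<1/4$. So the total variation distance between the $\pi_0$-mixture and the average of the other mixtures is below $1/4$.

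Suppose that $\max_j\{\eta^2(W_j)-\underline\eta_j^2\}\le\Delta$ with probability at least $1-\alpha$ throughout $\mathcal P$. Then the event $\{\underline\eta_j^2>t_j\text{ for all }j\}$ has probability at least $3/4$ under the first mixture. By validity and (ii), it has probability at most $3/8$ under the second. This is a contradiction. It thus suffices to obtain (i)–(iii) with $\Delta$ of the order of the largest $\Delta_l$.

Let $Y$ be binary and $z=2Y-1$. We describe the law of $(X,z)$ by its density $f(x)+zg(x)$ relative to the uniform probability on $[0,1]^d\times\{\pm1\}$. Then $f$ is the design density and $2\mu-1=g/f$. Below, $c_1$ is a small positive constant.

*Step 2: the term $\Delta_1$.* Let $f=1$. Take a smooth $\varphi\ne0$ with compact support in $(-1,1)^d$, odd in its first argument, and with $t_1\varphi(t)\ge0$. Let $\varphi_j$ be its copy rescaled to $W_j$. Under $\pi_0$ take $g=g_0$, where $g_0=c_1h^s\sum_j\varphi_j$ if $s\le1$, and $g_0(x)=x_1-1/2$ if $s>1$. This law is in $\mathcal P$. Under $\pi_j$ take $g=g_0-\delta\varphi_j$, with $\delta=c_1\sqrt{u/n_h}=o(h^{s\wedge1})$.

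The perturbation leaves the mean, and hence the variance, of $Y$ on $W_j$ unchanged. Since $\operatorname{Cov}(g_0,\varphi_j\mid W_j)\gtrsim h^{s\wedge1}$, it lowers $\eta^2(W_j)$ by an amount $\gtrsim\delta h^{s\wedge1}\asymp\Delta_1$. This gives (i) and (ii). We have $\mathbb E_0\Lambda_j^2\le(1+C\delta^2h^d)^n\le e^{u/12}$, and the disjoint supports give $\mathbb E_0\Lambda_i\Lambda_j=1$.

*Step 3: cellwise priors.* Choose a smooth $\psi$ with compact support in $(0,1)^d$, orthogonal to all polynomials of degree at most two, and with $\int\psi^3>0$. Such a function is obtained from a very narrow positive bump of mass one, by correcting its moments with a bounded combination of fixed smooth functions. Put

$$I(t)=\int\frac{\psi^2}{1+t\psi}.$$

Since $I'(0)=-\int\psi^3<0$, we may replace $\psi$ by a small multiple so that $|\psi|\le1/4$ and $I(1)<I(0)$.

Divide each $W_j$ into $k$ cubes $Q$ of side $b$, where $(b_2\vee b_3)/2\le b\le b_2\vee b_3$. Let $\psi_Q$ be $\psi$ rescaled to $Q$, and put $\lambda=nb^d$ and $\delta=c_1b^s$. Take

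$$f=1+\sum_QU_Q\psi_Q,\qquad g=\sum_QV_Q\psi_Q,$$

with independent pairs $(U_Q,V_Q)$. Since $\int\psi=0$,

$$\eta^2(W_j)=\frac1k\sum_{Q\subset W_j}V_Q^2\,I(U_Q).\tag{6.12}$$

Under $\pi_0$ all pairs will have a law $\omega$ with $|U|,|V|\le\delta$. Then $f-1$ and $g/f$ are, on each cell, $\delta$ times rescaled compactly supported functions whose derivatives, before rescaling, are uniformly bounded. For small $c_1$ the law is therefore in $\mathcal P$; here we use $\beta\le s$. Under $\pi_j$ the pairs in $W_j$ will have another law $\omega'$, and the others keep the law $\omega$.

Every cell has probability $b^d$ under all these laws. Given the cells in which the observations fall, the data in different cells are independent under each mixture. A cell with $M$ observations has, after rescaling, the density

$$q_M=\mathbb E_\omega\prod_{l=1}^M\{1+\psi(x_l)(U+Vz_l)\},$$

or the corresponding $q_M'$ under $\omega'$. It follows that $\mathbb E_0\Lambda_i\Lambda_j=1$ for $i\neq j$.

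Suppose that $\int(q_M'-q_M)^2/q_M\le\chi(M)$, with $\chi$ nondecreasing. Multinomial counts are negatively associated, so the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means (Joag-Dev and Proschan, 1983). Hence

$$\mathbb E_0\Lambda_j^2\le\exp\{k\,\mathbb E\chi(M)\},\qquad M\sim\text{Binomial}(n,b^d).\tag{6.13}$$

*Step 4: the term $\Delta_2$, when $b_2\ge b_3$.* Under $\omega$ let $U=0$ and let $V=\pm\delta$ with equal probabilities. Under $\omega'$ let $U=V=0$. By (6.12), $\eta^2(W_j)$ equals $\delta^2I(0)\asymp\Delta_2$ under $\pi_0$ and $0$ under $\pi_j$.

Here $q'_M=1$. The inequality of arithmetic and geometric means gives $q_M\ge\prod_l(1-\delta^2\psi^2(x_l))^{1/2}\ge e^{-M\delta^2}$. By orthogonality,

$$\int(q_M-1)^2\le\sum_{l\ge2}\binom Ml\delta^{2l}\le\binom M2\delta^4e^{M\delta^2}.$$

We may thus take $\chi(M)=\binom M2\delta^4e^{2M\delta^2}$. For $t\ge1$ we have $\mathbb E\binom M2t^M\le\lambda^2t^2e^{\lambda(t-1)}/2$, and $\lambda\delta^2\le1$ because $b\le b_0$. Hence $k\mathbb E\chi(M)\le Ck\lambda^2\delta^4\le C'c_1^4u$, which gives (iii).

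*Step 5: the term $\Delta_3$, when $b_3>b_2$.* The identity $b_2^{4s+d}=nb_3^d\cdot b_3^{4s+d}$ shows that now $\lambda\le1$. Under $\omega$ let $U$ and $V$ be independent and uniform on $\{\pm\delta\}$. Under $\omega'$ let

$$(U,V)=\begin{cases}(1,\sqrt2)\text{ or }(1,-\sqrt2)&\text{with probability }\delta^2/4\text{ each},\\(-1,0)&\text{with probability }\delta^2/2,\\(0,0)&\text{otherwise}.\end{cases}$$

Then $3/4\le f\le5/4$ and $|g|<f$. Under both laws

$$\mathbb EU=\mathbb EV=\mathbb EUV=0,\qquad\mathbb EU^2=\mathbb EV^2=\delta^2 .$$

Consequently $q_M=q_M'$ for $M\le2$.

For $M\ge3$, expand the product defining $q_M$ or $q'_M$. The linear terms have mean zero. Since $(|U|+|V|)/4<1$, each term of higher order has absolute mean at most $\mathbb E(|U|+|V|)^2/16\le\delta^2/4$. So $|q_M-q'_M|\le2^M\delta^2$, while $q_M\ge2^{-M}$. We may take $\chi(M)=8^M\delta^4\mathbf 1(M\ge3)$. As $P(M=l)\le\lambda^l/l!$,

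$$k\,\mathbb E\chi(M)\le e^8k\lambda^3\delta^4\le Cc_1^4u,$$

which gives (iii).

By (6.12), $\eta^2(W_j)\ge\delta^2I(0)/(1+\delta)$ under $\pi_0$. Under $\pi_j$ it equals $2I(1)/k$ times a Binomial$(k,\delta^2/2)$ variable. Since $k\lambda^3\delta^4\asymp u$ and $\lambda\le1$, we have $k\delta^2\gtrsim\delta^{-2}\to\infty$. Thus $\eta^2(W_j)=\delta^2I(1)(1+o_P(1))$ under $\pi_j$. Because $I(1)<I(0)$, conditions (i) and (ii) hold with $\Delta\asymp\delta^2\asymp\Delta_3$. $\square$

**Proof of Corollary 4.3.** For fixed $h$ and $u$, the three terms have orders $n^{-1/2}$, $n^{-4s/(4s+d)}$ and $n^{-3s/(2s+d)}$. The first is the largest if $s\ge d/4$, and the third if $s<d/4$. Version (a) of Theorem 4.1, and Theorem 4.2 with $K=1$, give the claim for $\eta^2$.

Write (1.2) as $\Phi(\eta^2,\tau^2)$. The function $\Phi$ increases in its first argument and is nonincreasing in its second. For $\tau^2$ in a compact subset of $(0,\infty)$ it is Lipschitz, and its derivative in the first argument is bounded away from zero.

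The ratio $\tau^2(W)$ is a function of the expectations of $\mathbf 1_W(X)$, $X\mathbf 1_W(X)$, $|X|^2\mathbf 1_W(X)$, $X$ and $|X|^2$. Hoeffding's inequality gives a confidence box for these, of level $1-\alpha/2$ and diameter $O(n^{-1/2})$, for every law. Let $\bar\tau^2$ be the supremum of $\tau^2(W)$ over the laws compatible with the box. On $\mathcal P$, the probability of $W$ and both variances in (1.2) are bounded below, so $\bar\tau^2-\tau^2=O(n^{-1/2})$ whenever the box covers. Compute $\underline\eta^2$ at level $1-\alpha/2$ and report $\Phi(\underline\eta^2\wedge1,\bar\tau^2)$, or zero if this is undefined. This bound is valid and has the stated shortfall.

Conversely, $\psi$ is orthogonal to quadratics, so all laws in the proof of Theorem 4.2 with $K=1$ share one value $\tau_0^2>0$ of $\tau^2(W)$. Truncating a valid bound for $\eta^2_{CA}(W)$ to $[0,1]$ and inverting $\Phi(\cdot,\tau_0^2)$ gives a bound for $\eta^2(W)$ which is valid for those laws. On them its shortfall is larger by at most a constant factor. The lower bound therefore carries over. $\square$
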